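# Gross substitution and quasi-polymatroids: a short proof by orthogonal projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danilov, Koshevoy and Lang proved that three properties of a concave polyhedral function are equivalent: its restrictions to boxes satisfy gross substitution, its affinity areas are quasi-polymatroids, and its conjugate is supermodular. Such a function is also submodular. We give a short, complete proof. After a quadratic penalty is subtracted from the function, demand becomes single-valued and piecewise affine, and each piece is given by an orthogonal projection. Gross substitution is then read off from the signs of the entries of these projections. The Danilov–Lang theorem for concave polyhedral functions on an orthant follows in a few lines.

## 1. Introduction

Substitutability of goods can be expressed through the response of demand to prices, through the shape of demand sets, or through indirect utility. The first form is the gross-substitutes (GS) condition of Kelso and Crawford [13]. Danilov and Lang [6] showed that the three forms agree for concave polyhedral functions on a translate of the positive orthant; we quote their result from [5, Theorem 1]. Danilov, Koshevoy and Lang [5, Theorem 2] removed the restriction on the domain by imposing the GS condition on every box. Their theorem is the subject of this note.

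The argument in [5] has two stages. The orthant case, which is sketched there, uses a formula for demand under small price changes and a walk in edge directions. It also uses an orthogonality relation between the cells of a function and those of its conjugate, and criteria for supermodularity and submodularity in terms of cells of codimension one. The second stage intersects quasi-polymatroids with boxes and passes to a limit.

Several parts of the theorem have relatives elsewhere. Ausubel and Milgrom [1, Theorem 10] link substitutes to submodular indirect utility by an envelope argument; see also Milgrom and Strulovici [14]. Baldwin and Klemperer [2] characterize substitutes on finite sets of integer bundles by the directions in which demand jumps. Polyhedra with submodular support functions are studied in [7, 12]. For general convex functions, submodularity of the conjugate has been related to exchange axioms and to variants of gross substitution by Chen and Li [4], Galichon, Samuelson and Vernet [9], and Galichon, Hsieh and Sylvestre [8].

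Our proof is a single cycle of three implications, built on one elementary lemma about linear subspaces. The main simplification is in the passage from the shape of the cells to gross substitution. Instead of walking through the cells, we penalize the squared distance from the initial bundle. The unique optimum then moves continuously as a price rises, and the lemma gives the signs of its velocity. This treats ties, box constraints and price increases of any size together. In the other direction, the shape of the cells follows from the supermodular inequality for a pair of opposite vectors. Edges, cells of codimension one and the cells of the conjugate play no role, so unbounded cells and cells without vertices need no separate treatment.

Most of the ingredients are known. The penalty is Moreau's proximal regularization [15]; for its derivatives in the polyhedral case see [10]. Lemma 1 combines a finite-dimensional form of Kakutani's description of vector sublattices [11] with the fact that projection onto a sublattice preserves order (see [16]). The latter is in the spirit of Beurling and Deny [3]. Lemma 2 is the envelope argument of [1], adapted to infinite values. The limit over boxes is taken from [5], and the deduction of submodularity is Topkis's argument [18]. What we contribute is the use of the penalty to derive gross substitution from the cells, and the short cycle that results. Apart from the textbook facts listed in Section 2, everything we use is proved below.

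## 2. Polyhedral functions and their cells

Let $I$ be a finite set of goods. We regard both bundles and prices as points of the Euclidean space $\mathbb R^I$, with standard basis $(e_i)$ and norm $\|\cdot\|$. The operations $\vee$, $\wedge$ and $|\cdot|$ are taken coordinatewise. For $S\subset I$, the subspace $\mathbb R^S$ consists of the vectors vanishing outside $S$. We write $y_{-i}\ge x_{-i}$ if $y_j\ge x_j$ for all $j\ne i$.

A *face* of a non-empty polyhedron $P$ is a non-empty set of the form $\operatorname{Argmin}_{x\in P}w\cdot x$; this includes $P$ itself. The *tangent space* $T(P)$ is the linear span of $P-P$, and the *inf-support function* is
$$\sigma_P(w)=\inf_{x\in P}w\cdot x .$$

A function $F:\mathbb R^I\to\mathbb R\cup\{-\infty\}$ is *concave polyhedral* if it is the minimum of finitely many affine functions on a non-empty polyhedron $\operatorname{dom}F$, and equals $-\infty$ elsewhere. Its *conjugate* and its *demand* at a price $p$ are
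$$F^*(p)=\inf_x\,\bigl(p\cdot x-F(x)\bigr),\qquad \partial^*F(p)=\{x:\ p\cdot x-F(x)=F^*(p)\}.$$
The non-empty demand sets are the *cells*, or affinity areas, of $F$. Together they form its *parquet*. For example, the indicator of $P$ (zero on $P$ and $-\infty$ elsewhere) has conjugate $\sigma_P$, and its cells are the faces of $P$.

We use three standard facts [17, Theorems 12.2, 18.2, 19.1, 19.2, 23.5 and 23.10]. They hold for all polyhedra and all concave polyhedral functions.

**(F1)** A polyhedron has finitely many faces, and their relative interiors cover it. The cells of $F$ are finitely many polyhedra, and they cover $\operatorname{dom}F$.

**(F2)** $F^*$ is concave polyhedral, and $F^{**}=F$.

**(F3)** If $F^*(p)$ is finite, then $C=\partial^*F(p)$ is non-empty, and for every $w$,
$$\lim_{s\downarrow0}\frac{F^*(p+sw)-F^*(p)}{s}=\sigma_C(w).$$

A function $G:\mathbb R^I\to\mathbb R\cup\{-\infty\}$ is *supermodular* if
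$$G(p\vee q)+G(p\wedge q)\ge G(p)+G(q)\quad\text{for all }p,q.$$
It is *submodular* if the reverse inequality always holds. Supermodularity passes to pointwise limits with values in $\mathbb R\cup\{-\infty\}$.

## 3. Intolerant vectors and orthogonal projections

**Definition 1** ([5]). A vector $d$ is *intolerant* if $d_id_j\le0$ whenever $i\ne j$. A polyhedron is a *quasi-polymatroid* if, for each of its faces $Q$, the space $T(Q)$ is spanned by intolerant vectors.

It is more convenient to work with orthogonal complements.

**Definition 2.** A linear subspace $L\subset\mathbb R^I$ is *tame* if $w\in L^\perp$ implies $|w|\in L^\perp$.

We write $\pi_A$ for the orthogonal projection onto an affine subspace $A$.

**Lemma 1.** *Let $L$ be a linear subspace of $\mathbb R^I$.*

(a) *If $L$ is tame, so is $L\cap\mathbb R^S$ for every $S\subset I$.*

(b) *If $L$ is tame, then $(\pi_Le_i)_j\le0$ for all $j\neq i$.*

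(c) *$L$ is tame if and only if it is spanned by intolerant vectors.*

**Proof.** (a) The space $(L\cap\mathbb R^S)^\perp=L^\perp+\mathbb R^{I\setminus S}$ consists of the vectors that agree on $S$ with some vector of $L^\perp$. Taking absolute values preserves this property.

(b) The vector $w=e_i-\pi_Le_i$ is the unique point of $L^\perp$ nearest to $e_i$. The vector $|w|$ lies in $L^\perp$ and is at least as near. Hence $w=|w|\ge0$.

(c) An intolerant vector has the form $\alpha e_i-\beta e_j$ with $\alpha,\beta\ge0$. Since $\alpha w_i=\beta w_j$ implies $\alpha|w_i|=\beta|w_j|$, any span of intolerant vectors is tame.

Conversely, let $L$ be tame and $0\ne z\in L$. Choose a non-zero $d\in L$ whose support $S$ is contained in that of $z$ and is minimal. Then $L\cap\mathbb R^S=\mathbb Rd$, because two independent vectors of this space could be combined to cancel a coordinate in $S$. By (a), the line $\mathbb Rd$ is tame. For $i\ne j$ the vector $d_je_i-d_ie_j$ is orthogonal to $d$, so
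$$|d_j|\,d_i+|d_i|\,d_j=0 .$$
This excludes $d_id_j>0$, and thus $d$ is intolerant. Subtracting a suitable multiple of $d$ shrinks the support of $z$. By induction, $z$ is a linear combination of intolerant vectors of $L$. ∎

## 4. Gross substitution and supermodular conjugates

**Definition 3** ([5, 13]). $F$ is a *GS-function* if for all $p\in\mathbb R^I$, $i\in I$, $\varepsilon>0$ and $x\in\partial^*F(p)$, some $y\in\partial^*F(p+\varepsilon e_i)$ satisfies $y_{-i}\ge x_{-i}$.

A *box* is a set $B=\{z:a\le z\le b\}$ with $a\le b$ in $\mathbb R^I$. The restriction $F|_B$ equals $F$ on $B$ and $-\infty$ elsewhere.

**Definition 4** ([5]). $F$ is a *bGS-function* if $F|_B$ is a GS-function for every box $B$ that meets $\operatorname{dom}F$.

**Lemma 2.** *The conjugate of a concave polyhedral GS-function $H$ is supermodular.*

**Proof.** It suffices to consider $p,q\in\operatorname{dom}H^*$. Put $u=(q-p)\vee0$ and $v=(p-q)\vee0$. These vectors are non-negative and have disjoint supports. Given any $r$ and $x\in\partial^*H(r)$, raise the prices in the support of $u$ one at a time. This yields $y\in\partial^*H(r+u)$ with $v\cdot y\ge v\cdot x$.

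Now put
$$g(s)=H^*(p-sv),\qquad h(s)=H^*(p+u-sv).$$
By the preceding observation and (F3), wherever $g$ is finite so is $h$, and the right derivatives satisfy $g'\ge h'$.

Since $g(0)$ and $h(1)=H^*(q)$ are finite, $h$ is finite on $[0,1]$. So is $g$: otherwise the closed interval $\operatorname{dom}g$ would end at some $s\in[0,1)$, where $g'(s)=-\infty<h'(s)$. Hence $g-h$ is continuous and piecewise affine on $[0,1]$, with non-negative slopes. The inequality $g(1)-h(1)\ge g(0)-h(0)$ reads
$$H^*(p\wedge q)-H^*(q)\ge H^*(p)-H^*(p\vee q).\qquad∎$$

**Theorem 1** (Danilov, Koshevoy and Lang [5, Theorem 2]). *For a concave polyhedral function $F$ on $\mathbb R^I$, these three conditions are equivalent:*

(1) *$F$ is a bGS-function;*

(2) *all cells of $F$ are quasi-polymatroids;*

(3) *$F^*$ is supermodular.*

*When they hold, $F$ is submodular.*

**Proof.** **1 ⇒ 3.** For the cubes $B_N=[-N,N]^I$ with $N$ large, the functions $(F|_{B_N})^*$ are supermodular by Lemma 2. They decrease pointwise to $F^*$.

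**3 ⇒ 2.** Let $C$ be a cell. By (F3), $\sigma_C$ is a limit of supermodular functions of $w$, so it is supermodular. The same reasoning, applied to the indicator of $C$, shows that $\sigma_Q$ is supermodular for every face $Q$ of $C$.

Let $w\in T(Q)^\perp$, which means that $w\cdot x$ is constant on $Q$. The supermodular inequality for the pair $w,-w$ gives
$$\inf_{x\in Q}|w|\cdot x-\sup_{x\in Q}|w|\cdot x=\sigma_Q(|w|)+\sigma_Q(-|w|)\ \ge\ \sigma_Q(w)+\sigma_Q(-w)=0 .$$
So $|w|\cdot x$ is constant on $Q$ too. Thus $T(Q)$ is tame, and Lemma 1(c) applies.

**2 ⇒ 1.** Fix a box $B$, a price $p$, a good $i$, a number $\varepsilon>0$ and a bundle $x\in\partial^*(F|_B)(p)$. The set $K=B\cap\operatorname{dom}F$ is compact and convex. Fix $t>0$, and for $0\le s\le\varepsilon$ let $y(s)$ be the unique maximizer on $K$ of the continuous, strictly concave function
$$\Phi_s(z)=F(z)-(p+se_i)\cdot z-\tfrac t2\|z-x\|^2 .$$
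Clearly $y(0)=x$. The path $y$ is continuous, because for $s_k\to s$ every cluster point of $y(s_k)$ maximizes $\Phi_s$. We claim that $y_j(s)$ is non-decreasing for each $j\ne i$.

For a given $s$, the point $y(s)$ lies in the relative interior of a face $Q$ of some cell, and in the relative interior of a face $E$ of $B$. Near $y(s)$, the affine space $A=\operatorname{aff}Q\cap\operatorname{aff}E$ therefore coincides with $Q\cap E\subset K$. Since $F$ is affine on $Q$, completing the square gives
$$\Phi_s(z)=-\tfrac t2\bigl\|z-\bigl(c_Q-\tfrac st e_i\bigr)\bigr\|^2+\text{a term independent of }z\qquad(z\in Q),$$
where the vector $c_Q$ does not depend on $s$. So $y(s)$ minimizes the distance to $c_Q-\frac st e_i$ locally on $A$, and by convexity globally on $A$. That is,
$$y(s)=\pi_A(c_Q)-\tfrac st\,\pi_Le_i,\qquad\text{where }L=T(Q)\cap T(E).$$

The space $T(E)$ has the form $\mathbb R^S$. Hence $L$ is tame by Lemma 1(c) and (a), and $(\pi_Le_i)_j\le0$ by Lemma 1(b). There are finitely many pairs $(Q,E)$, so the graph of $y_j$ lies in a finite union of lines of non-negative slope. Being continuous, $y_j$ can change lines only at their finitely many crossing points. This proves the claim.

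Consequently $y(\varepsilon)$ belongs to the compact set $Y=\{y\in K:y_{-i}\ge x_{-i}\}$, which does not depend on $t$. Put $q=p+\varepsilon e_i$. For every $z\in K$,
$$\max_{y\in Y}\bigl(F(y)-q\cdot y\bigr)\ \ge\ \Phi_\varepsilon(y(\varepsilon))\ \ge\ F(z)-q\cdot z-\tfrac t2\|z-x\|^2 .$$
Letting $t\to0$ shows that $Y$ meets $\partial^*(F|_B)(q)$, as required.

**Submodularity.** Let $x,y\in\mathbb R^I$ and $p,q\in\operatorname{dom}F^*$. By (3), $F^*$ is finite at $p\wedge q$ and $p\vee q$, and
$$\begin{aligned}
F(x\vee y)+F(x\wedge y)&\le(p\wedge q)\cdot(x\vee y)+(p\vee q)\cdot(x\wedge y)-F^*(p\wedge q)-F^*(p\vee q)\\
&\le p\cdot x+q\cdot y-F^*(p)-F^*(q).
\end{aligned}$$
The first line is the definition of $F^*$. The second uses (3) and the two-term rearrangement inequality in each coordinate. By (F2), the infimum of the last expression over $p$ and $q$ is $F(x)+F(y)$. ∎

Applied to the indicator of a polyhedron $P$, the theorem says that $P$ is a quasi-polymatroid exactly when $\sigma_P$ is supermodular [5, Corollary 3]. The orthant case, which is the starting point in [5], is now a consequence.

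**Theorem 2** (Danilov and Lang [6]). *Let $F$ be concave polyhedral, with $\operatorname{dom}F$ contained in a translate of $\mathbb R^I_+$. Then $F$ is a GS-function if and only if it satisfies the conditions of Theorem 1.*

**Proof.** A GS-function satisfies (3) by Lemma 2.

Conversely, assume (1). Let $x\in\partial^*F(p)$ and $q=p+\varepsilon e_i$ with $\varepsilon>0$. The $i$th coordinate is bounded below on $\operatorname{dom}F$, so $F^*(q)$ is finite, and (F3) provides a point $z\in\partial^*F(q)$. For a box $B$ containing $x$ and $z$, we have $x\in\partial^*(F|_B)(p)$ and $\partial^*(F|_B)(q)\subset\partial^*F(q)$. The GS property of $F|_B$ now gives the required bundle. ∎
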